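# Competitive Algorithms for Evolutionary Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *evolutionary clustering*, in which the same $n$ points are observed repeatedly while the distances between them change. At each step, an online algorithm sees the current metric and gives every point one of $k$ labels. It pays the $\ell_p^p$-clustering cost of this labeling, plus a fixed price for every point whose label has changed. The cases $p=1$ and $p=2$ are evolutionary $k$-median and $k$-means. For every fixed $p\in[1,\infty)$, we give a randomized $O(\log n)$-competitive algorithm that never uses more than $k$ clusters. The metrics may change arbitrarily. The logarithm multiplies only the switching cost of the benchmark, and the loss on its clustering cost is constant. Every online algorithm has ratio $\Omega(\log k)$, so the dependence on $n$ is optimal in the worst case.

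## 1 Introduction

Many data sets are clustered again and again: customers are segmented every month, and communities are tracked as a network develops. Later stages of a learning pipeline depend on the cluster labels, so changing a label has a cost. Chakrabarti, Kumar and Tomkins [10] proposed *evolutionary clustering* for this situation. It asks for an online sequence of clusterings that fit the current data and stay close to their predecessors.

For example, consider users who hover near the boundary between two segments. Clustering every snapshot from scratch relabels them constantly for almost no gain. Freezing the labels fails as soon as some of them really migrate. An algorithm must separate these cases without seeing the future. If a new segment appears, it must also decide which old segments to merge.

As in [14], we measure change by the number of reassigned points. We are given a set $V$ of $n$ points, an integer $1\le k<n$ and a price $g>0$. At step $t$, the points are placed in a metric space $(M_t,d_t)$, where they may coincide. The algorithm then chooses a labeling $\ell_t:V\to[k]$. Its objective is $\sum_t \mathrm{cost}_t(\ell_t)+g\cdot\mathrm{sw}(\ell)$, where

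$$\mathrm{cost}_t(\ell_t)=\sum_{a\in[k]}\ \inf_{c\in M_t}\sum_{v:\ell_t(v)=a}d_t(v,c)^p,\qquad \mathrm{sw}(\ell)=\sum_{t\ge2}\big|\{v:\ell_t(v)\ne\ell_{t-1}(v)\}\big|.$$

The metrics are chosen by an oblivious adversary.

A logarithmic competitive ratio is known for the facility location analogue, which may buy any number of centers [16]. With a hard bound of $k$ clusters, the problem is a metrical task system on $k^n$ states, and the general theory gives ratio $O(n^2\log^2k)$ in exponential time [6]. To our knowledge, whether a polylogarithmic ratio is possible has remained open, even with unlimited computation.

**Our contributions.** We answer this question affirmatively.

**Theorem 1.1.** *For every $p\in[1,\infty)$ there are a constant $C_p$ and a randomized online algorithm that always uses at most $k$ labels and satisfies, for every sequence of labelings $\ell_1^*,\dots,\ell_T^*:V\to[k]$,*

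$$\mathbb E\Big[\sum_t\mathrm{cost}_t(\ell_t)+g\cdot\mathrm{sw}(\ell)\Big]\le C_p\Big(\sum_t\mathrm{cost}_t(\ell^*_t)+g\,\big(\mathrm{sw}(\ell^*)+n\big)\log n\Big).$$

*Each step solves one convex program with $O(n^2)$ variables and linear constraints, and performs polynomially many further operations.*

The additive term does not depend on $T$, so the algorithm is $O(\log n)$-competitive. A reduction from paging shows that this is tight whenever $k=n^{\Omega(1)}$.

**Theorem 1.2.** *For $2\le k<n$, every randomized online algorithm has competitive ratio $\Omega(\log k)$, even on the real line.*

Our rounding follows the plan that Hotegni, Mahabadi and Vakilian [19] use for fair range clustering, which builds on [11, 21, 23]. They consolidate the points into locations that each hold a constant fraction of a center. They then pass to a half-integral solution that obeys two-sided range constraints, and turn half-open centers into whole ones. What we need from this plan is that it meets the bound $k$ exactly and charges every loss to the clustering cost. Here the range constraints are placed on classes of locations of similar weight, so that a change at a light location does not disturb a heavy one.

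Two new ingredients make the plan work online. The first is a relaxation in which each point pays for its own share of a cluster. It can be maintained online while exceeding the budget by only $1/4$. The second is a rounding of this relaxation that never consults the metric and relabels points in proportion to the fractional movement.

Section 2 describes the relaxation and the consolidation, and Section 3 describes the rounding. Appendix C proves Theorem 1.2 and derives consequences for prediction and for the offline problem.

**Other related work.** Eisenstat, Mathieu and Schabanel [14] introduced facility location in evolving metrics. An, Norouzi-Fard and Svensson [1] gave an offline $14$-approximation for its version with per-step opening costs, and Fotakis, Kavouras and Zakynthinou [16] treated that version online. These are the closest works to ours. From [1] we take the idea of routing points along paths determined by one shared random order.

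Other models charge for changes to the centers rather than to the labels. They have been studied offline [13], through regret [12] and through competitive recourse [8]. Our fractional algorithm adapts the regularization method of Buchbinder, Chen and Naor [7], with a lower bound on the weights as in [18]. Our half-integral step adapts the weighted paging rounding of Bansal, Buchbinder and Naor [3]. Estimating clustering costs from per-point neighborhoods goes back to [22, 2]; see also [5].

**Remark 1.3.** One could try to maintain the standard $k$-median LP by chasing positive bodies [4]. That method violates packing constraints by a factor $1+\varepsilon$. Rounding cannot repair this: once $\varepsilon k\ge1$, the fractional solution can serve $k+1$ distant groups at no cost.

## 2 Description of Our Algorithm

The algorithm maintains a fractional solution deterministically and rounds it online.

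All matrices are indexed by $V\times V$. A matrix is *stochastic* if it is nonnegative and its rows sum to one. We write $\|\cdot\|$ for the entrywise $\ell_1$-norm. For a pseudometric $d$ on $V$, let

$$\langle A\rangle=\sum_{v,u}A_{vu}\,d(v,u)^p,$$

and write $\langle A\rangle_t$ when $d=d_t$. The notation $a\lesssim b$ hides a factor that depends only on $p$. We do not optimize these factors, and they are large.

**Remark 2.1.** Each randomized stage draws its randomness once, independently of the other stages, and reuses it at every step. When analyzing a stage, we may therefore condition on its entire input sequence. Primes denote the objects built from a second input, usually that of the preceding step. Bounds on $\langle\cdot\rangle$ hold for every pseudometric. We count operations on real numbers and treat the convex program as solved exactly.

### 2.1 Maintaining a fractional solution online

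For a stochastic matrix $x$, the *mass* of a point $v$ is $\theta_v(x)=\max_u x_{vu}$. Define the polytope

$$\mathcal P_\kappa=\Big\{x\text{ stochastic}:\ \sum_v\theta_v(x)\le\kappa\Big\}.$$

A labeling $\ell$ is represented by the matrix $x^\ell$ whose row $v$ is uniform on the cluster of $v$.

**Lemma 2.2.** *We have $x^\ell\in\mathcal P_k$ and $\langle x^\ell\rangle_t\le2^p\,\mathrm{cost}_t(\ell)$. If $\ell$ and $\ell'$ differ on $s$ points, then $\|x^\ell-x^{\ell'}\|\le6s$.*

*Proof.* Every nonempty cluster has total mass one. The cost bound follows from $d(v,u)^p\le2^{p-1}(d(v,c)^p+d(u,c)^p)$.

The rows of the relabeled points change by at most $2s$ in total. Let $C_a,C'_a$ be the two clusters with label $a$. The row of a point in $C_a\cap C'_a$ changes by at most $2|C_a\triangle C'_a|/\max(|C_a|,|C'_a|)$. These rows contribute at most $2\sum_a|C_a\triangle C'_a|=4s$. ∎

We optimize over the upward closure $\mathcal P_k^\uparrow=\{Y:Y\ge x\text{ for some }x\in\mathcal P_k\}$. The benefit of our relaxation is that a solution can be recovered from $Y$ stably, one row at a time.

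To *trim* a nonnegative vector $a$ to total $b\le\|a\|$ is to replace it by $\min(a,\phi)$, where the *level* $\phi\ge0$ is the smallest number giving total $b$. Put $\delta=1/(5n^2)$, let every entry of $Y^0$ be $\delta$, and let $c^t_{vu}=d_t(v,u)^p/g$.

**Algorithm 1: Fractional update at step $t$.**

1. Let $Y^t$ minimize the following over all $Y\in\mathcal P_k^\uparrow$ with $Y\ge\delta$:
$$\sum_{v,u}\Big(c^t_{vu}Y_{vu}+Y_{vu}\ln\frac{Y_{vu}}{Y^{t-1}_{vu}}-Y_{vu}\Big).$$
2. Obtain $x^t$ by trimming every row of $(Y^t-\delta)/(1-n\delta)$ to total one.

**Theorem 2.3.** *Algorithm 1 produces $x^t\in\mathcal P_{k+1/4}$. For every sequence $X^1,\dots,X^T\in\mathcal P_k$,*

$$\sum_t\langle x^t\rangle_t+g\sum_{t\ge2}\|x^t-x^{t-1}\|\lesssim\sum_t\langle X^t\rangle_t+g\log n\,\Big(n+\sum_{t\ge2}\|X^t-X^{t-1}\|\Big).$$

*Proof.* Choose $\bar x\in\mathcal P_k$ with $\bar x\le Y^t$. The rows of $(\bar x-\delta)^+/(1-n\delta)$ sum to at least one. Hence the trimming is well defined, and its level in row $v$ is at most $\theta_v(\bar x)/(1-n\delta)$. The total mass is at most $k/(1-n\delta)\le k+1/4$.

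By induction $Y^t\le1$, since lowering a larger entry to one preserves feasibility and decreases the objective.

Write $A\bullet B=\sum_{v,u}A_{vu}B_{vu}$, and let $r^t=\ln(Y^t/Y^{t-1})$ entrywise. Both constraint sets are polyhedra, so optimality gives

$$c^t+r^t=\lambda^t+\nu^t.$$

Here $\nu^t\ge0$ is supported on the entries where $Y^t=\delta$, and $\lambda^t\bullet(X-Y^t)\ge0$ for all $X\in\mathcal P_k^\uparrow$. Upward closure implies $\lambda^t\ge0$.

Set $\hat c^t=c^t-\nu^t=\lambda^t-r^t$. Where $Y^t>\delta$ we have $\hat c^t=c^t$, and where $Y^t=\delta$ we have $r^t\le0$. Thus $0\le\hat c^t\le c^t$ everywhere.

The entries of $\ln(Y^t/\delta)$ lie in $[0,\ln(1/\delta)]$ and vanish at $t=0$. Summation by parts gives

$$\begin{aligned}\Phi:=\sum_t\lambda^t\bullet Y^t&\le\sum_t(\hat c^t+r^t)\bullet X^t\\&\le\sum_tc^t\bullet X^t+\ln\frac1\delta\,\Big(n+\sum_{t\ge2}\|X^t-X^{t-1}\|\Big).\end{aligned}\tag{1}$$

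Since $a-b\le a\ln(a/b)$ for $a,b>0$, every entry satisfies

$$Y^t_{vu}-Y^{t-1}_{vu}\le Y^t_{vu}\,(\lambda^t_{vu}-\hat c^t_{vu}).\tag{2}$$

Summing (2) and using $Y^T\ge Y^0$ gives $\sum_t\hat c^t\bullet Y^t\le\Phi$. Inequality (2) also bounds the total increase of the entries by $\Phi$. The total decrease is no larger, so $\sum_t\|Y^t-Y^{t-1}\|\le2\Phi$.

Finally, $x^t\le\frac54Y^t$, and $x^t$ vanishes where $Y^t=\delta$. Hence $c^t\bullet x^t\le\frac54\,\hat c^t\bullet Y^t$. Lemma A.2(b) gives $\|x^t-x^{t-1}\|\le\frac52\|Y^t-Y^{t-1}\|$. Multiplying by $g$ and applying (1) proves the theorem. ∎

### 2.2 Constructing a structured fractional solution

Fix a stochastic $x$ and write $\theta_v=\theta_v(x)$. A column of $x$ may be used only by points of very small total mass. Our first transformation removes this possibility. Both theorems of this subsection are proved in Appendix B.

**Theorem 2.4.** *There is a deterministic map from stochastic matrices $x$ to nonnegative matrices $w$ such that:*

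- **(Q1)** *Every row sum of $w$ lies in $[1/2,2]$.*
- **(Q2)** *For every $u$ and $0<s\le\max_vw_{vu}$, we have $\sum_{v:w_{vu}\ge s}\theta_v\ge1/4$.*
- **(Q3)** *$\langle w\rangle\lesssim\langle x\rangle$ and $\|w-w'\|\lesssim\|x-x'\|$.*

We regard a stochastic matrix $Z$ as a fractional assignment of points to *locations*, which are the indices of its nonzero columns. Let $L(Z)$ be the set of locations. The *weight* and the *mass* of $i$ are

$$W_i=\sum_vZ_{vi},\qquad m_i=\sum_v\theta_vZ_{vi}.$$

Note that $\sum_im_i=\sum_v\theta_v$.

**Theorem 2.5.** *There is a randomized map from stochastic matrices $x$ to stochastic matrices $Z$ such that:*

- **(P1)** *In every outcome, $m_i\ge2^{-7}$ for all $i\in L(Z)$.*
- **(P2)** *$\mathbb E\langle Z\rangle\lesssim\langle x\rangle$.*
- **(P3)** *$\mathbb E\|Z-Z'\|\lesssim\|x-x'\|$.*

## 3 Rounding Algorithm

We reduce the number of locations to $k$ in seven rounds. Each round takes $x$ and the current assignment $Z$, declares some locations half-open, and merges them with others.

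We first define a graph along which locations can merge cheaply. Let $b_u$ be column $u$ of $x$ plus the $u$-th unit vector, and put

$$P=\frac12\sum_u\frac{b_ub_u^\top}{\|b_u\|},\qquad f=Z^\top PZ.$$

The matrix $P$ is symmetric and stochastic. Hence $f$ is symmetric, and its row $i$ sums to $W_i$.

**Lemma 3.1.** *We have $\langle f\rangle\lesssim\langle Z\rangle+\langle x\rangle$ and $\|f-f'\|\lesssim\|Z-Z'\|+\|x-x'\|$.*

*Proof.* Routing the $u$-th summand of $P$ through $u$ gives $\langle P\rangle\le2^{p-1}\langle x\rangle$. By Lemma A.2(a), the matrix $b_ub_u^\top/\|b_u\|$ changes by at most $3\|b_u-b'_u\|$. So $\|P-P'\|\le\frac32\|x-x'\|$. Now apply Lemma A.1 to $Z^\top(PZ)$ and to

$$f-f'=(Z-Z')^\top PZ+Z'^\top(P-P')Z+Z'^\top P'(Z-Z').\qquad∎$$

For $i\in L(Z)$, let $h_i=1-f_{ii}/W_i$ be the fraction of row $i$ that leaves $i$. The next lemma shows that a location of mass less than one has a correspondingly large fraction leaving it.

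**Lemma 3.2.** *For every location $i$, $h_i\ge(1-m_i)/4$.*

*Proof.* Assume $m_i<1$. Let $\zeta$ be column $i$ of $Z$, and let $a_u=\sum_vx_{vu}\zeta_v$. Then $a_u\le m_i$ and $\sum_ua_u=\sum_u\zeta_u=W_i$.

Put $s_u=b_u^\top\zeta\ge a_u$ and $\bar s_u=b_u^\top(\mathbf 1-\zeta)\ge1-\zeta_u$. The function $s\bar s/(s+\bar s)$ is nondecreasing in each argument, and $a_u+1-\zeta_u\le2$. Therefore

$$W_ih_i=\zeta^\top P(\mathbf 1-\zeta)=\frac12\sum_u\frac{s_u\bar s_u}{s_u+\bar s_u}\ge\frac14\sum_ua_u(1-\zeta_u)\ge\frac14W_i(1-m_i).\qquad∎$$

### 3.1 Constructing a half-integral solution

Let $\eta_i=\min(1,8h_i)$ for $i\in L(Z)$, and $\eta_i=0$ otherwise. We round $\eta$ to a set $H$ of *half-open* locations. All other locations count as fully open. Write $\bar W_i=\max(W_i,W'_i)$.

**Lemma 3.3.** *One can maintain $H\subseteq L(Z)$ online so that, at every step:*

- **(H1)** *$\Pr[i\in H]=\eta_i$. Moreover, $i\in H$ surely if $\eta_i=1$, and never if $\eta_i=0$.*
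- **(H2)** *$|H|>\sum_i\eta_i-3/2$ in every outcome.*
- **(H3)** *$\mathbb E\sum_{i\in H\triangle H'}\bar W_i\lesssim\sum_i\big(\bar W_i|\eta_i-\eta'_i|+|W_i-W'_i|\big)$.*

*Proof.* We adapt the balanced distributions of [3]. Let $K=2n$, and draw independent uniform $\xi,\xi_0\in[0,1)$. Give location $i$ the *class* $j=\lfloor\log_2W_i+\xi_0\rfloor$. Represent it by $n_i=\lfloor K\eta_i+\xi\rfloor\le K$ copies of an item $(i,j)$ of weight $2^j$. This weight is within a factor two of $W_i$.

We distribute the copies among lists $0,\dots,K-1$, with at most one copy of each item in a list. Let $n_{\ge j}$ count the copies of class at least $j$. We maintain the following invariant.

> For every $j$, list $a$ contains exactly $\lfloor(n_{\ge j}+a)/K\rfloor$ items of class at least $j$.

These targets sum to $n_{\ge j}$. They impose a range constraint on each class: its count in any list is the floor or the ceiling of its average count.

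Let $H$ be the set of locations in one list, whose index is chosen uniformly at the start. Property (H1) follows from $\mathbb En_i=K\eta_i$. Property (H2) follows from $|H|\ge\lfloor\sum_in_i/K\rfloor$ and $n_i>K\eta_i-1$.

We update the lists one copy at a time, performing deletions first. If one list has more items of a class than another, then some item of that class can be moved from the first to the second.

Suppose that a copy of class $j$ is inserted.

- The class-$j$ target increases in one list $b$, which had the minimum count. Put the copy in any list $a$ that lacks the item. If $a\ne b$, then $a$ now has more class-$j$ items than $b$, and we move one to $b$.
- In each lower class, the targets either stay the same, or decrease by one in a list $a$ and increase by one in a list $b$. Both the old and the new targets obey the range constraint, so $a$ had more items than $b$. One move restores the invariant.
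- Higher classes are unaffected.

A deletion is symmetric. Thus one update in class $j$ changes list memberships of total weight at most $\sum_{j'\le j}3\cdot2^{j'}=6\cdot2^j$.

If location $i$ keeps its class, it causes $|n_i-n'_i|$ updates, and $\mathbb E|n_i-n'_i|=K|\eta_i-\eta'_i|$. Otherwise it causes at most $2K$ updates. The latter case, which includes appearing and disappearing, has probability at most $2|W_i-W'_i|/\bar W_i$. Each of these updates concerns an item of weight at most $2\bar W_i$. Dividing by $K$ bounds the expected weight of the changes in the chosen list by a constant times the right side of (H3).

Finally, if $i\in H\triangle H'$, then its old or new item $(i,j)$ changed membership in that list, and $\bar W_i\le2\cdot2^j+|W_i-W'_i|$. This proves (H3). ∎

### 3.2 Constructing an integral solution

**Step 1. Merging locations.** Define $e_{ij}=8f_{ij}/\eta_i$ for $i\in H$ and $j\ne i$, and let all other entries of $e$ be zero. For $i\in H$, row $i$ of $e$ has sum in $[W_i,8W_i]$.

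Obtain $G$ from $e+e^\top$ by adding to each diagonal entry the least amount that makes row $i$ sum to at least $W_i$. Let $\mu_i$ be the resulting row sum. Then $G$ is symmetric, it is supported on $L(Z)\times L(Z)$, and $G_{ii}=0$ for $i\in H$.

Each $i\in V$ has its own sampler (Lemma A.3) and its own random bit, which is $1$ with probability $1/256$. These are all independent.

**Algorithm 2: Merging locations.**

1. Every location $i$ uses its sampler to choose a pointer $j$ with probability $G_{ij}/\mu_i$. Every other point points to itself.
2. From each $i$, follow pointers until one of the following happens.
   - **(a)** A point repeats. Let $\rho(i)$ be the point of smallest index on the cycle just closed.
   - **(b)** No point has repeated, and the last $256$ points have bits $0,\dots,0,1$. Let $\rho(i)$ be the last of them.
3. Return $Z^+$, where $Z^+_{vj}=\sum_{i:\rho(i)=j}Z_{vi}$.

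**Lemma 3.4.** *One round satisfies*

$$\mathbb E\langle Z^+\rangle\lesssim\langle Z\rangle+\langle x\rangle,\qquad\mathbb E\|Z^+-Z'^+\|\lesssim\|Z-Z'\|+\|x-x'\|.$$

*Proof.* We first show that

$$\mathbb E\langle G\rangle=16\langle f\rangle,\qquad\mathbb E\|G-G'\|\lesssim\|f-f'\|.\tag{3}$$

The equality follows from (H1), since $\eta_i=0$ forces $f_{ij}=0$ for $j\ne i$.

Let $\Delta_i=\sum_j|f_{ij}-f'_{ij}|$. Then $|W_i-W'_i|\le\Delta_i$. Also $\bar W_i|\eta_i-\eta'_i|\lesssim\Delta_i$, by Lemma A.2(a) if both weights are positive, and trivially otherwise. By (H3), the rows $i\in H\triangle H'$ therefore contribute $O(\|f-f'\|)$ to $\mathbb E\|e-e'\|$.

For the remaining rows, assume by symmetry that $0<\eta_i\le\eta'_i$. The event $i\in H\cap H'$ has probability at most $\eta_i$. Since $h'_i\le\eta'_i$,

$$\eta_i\sum_{j\ne i}\Big|\frac{f_{ij}}{\eta_i}-\frac{f'_{ij}}{\eta'_i}\Big|\le\Delta_i+W'_i(\eta'_i-\eta_i)\lesssim\Delta_i.$$

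Finally, $\|G-G'\|\le4\|e-e'\|+\sum_i|W_i-W'_i|$. This proves (3).

Now fix $G$ and $G'$. Until its first repetition, a walk reads a fresh pointer and a fresh bit at every step. We may thus extend it to a Markov chain $i_0,i_1,\dots$ with transition probabilities $G_{ij}/\mu_i$, together with an independent stream of independent bits. Let $\tau$ be the first time this stream completes the pattern in (b). Then $\tau$ is independent of the chain and has an exponential tail with absolute constants. The walk stops by time $\tau$.

Give each starting point $i$ the measure $W_i\le\mu_i$. The measure $\mu$ is stationary because $G$ is symmetric. Hence, for every $s$, the event $i_s=j$ has total measure at most $\mu_j$, and the event $(i_s,i_{s+1})=(j,j')$ has total measure at most $G_{jj'}$. Since $d(i_0,\rho(i_0))^p\le\tau^{p-1}\sum_{s<\tau}d(i_s,i_{s+1})^p$,

$$\mathbb E\sum_iW_i\,d(i,\rho(i))^p\le\mathbb E[\tau^p]\,\langle G\rangle.\tag{4}$$

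Next, $\rho(i)\ne\rho'(i)$ only if the walk from $i$ reads a pointer that differs between $G$ and $G'$. Whether it reads the pointer of $j$ is independent of the sampler of $j$. The walks that read it have total measure at most $\mathbb E[\tau]\mu_j$. By Lemmas A.2(a) and A.3, $\mu_j$ times the probability that this pointer differs is at most $2\sum_{j'}|G_{jj'}-G'_{jj'}|$. This also holds when either row is zero. Thus

$$\mathbb E\sum_{i:\rho(i)\ne\rho'(i)}W_i\le2\,\mathbb E[\tau]\,\|G-G'\|.\tag{5}$$

To finish, observe that

$$\langle Z^+\rangle\lesssim\langle Z\rangle+\sum_iW_i\,d(i,\rho(i))^p,\qquad\|Z^+-Z'^+\|\le\|Z-Z'\|+2\sum_{i:\rho(i)\ne\rho'(i)}W_i,$$

and apply (3)–(5) and Lemma 3.1. ∎

We measure progress by

$$\mathrm{size}_\gamma(Z)=\sum_{i\in L(Z)}\min\big(1,\max(\gamma,m_i)\big).$$

**Lemma 3.5.** *The following hold in every outcome.*

1. *If $2^{-7}\le\gamma\le1/4$, then $\mathrm{size}_{2\gamma}(Z^+)\le\mathrm{size}_\gamma(Z)$.*
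2. *If $\mathrm{size}_{1/2}(Z)\le k+1/4$, then $|L(Z^+)|\le k$.*

*Proof.* Let $C$ be a weakly connected component of the pointer graph on $L(Z)$. Then $\rho(C)\subseteq C$. The component has one cycle, so rule (a) produces at most one image.

For each image produced by rule (b), choose a block of $256$ locations that witnesses it. Following pointers from any location in the block, the first location with bit $1$ is that image. So distinct images have disjoint blocks, and

$$|\rho(C)|\le1+\lfloor|C|/256\rfloor.\tag{6}$$

For the first statement, we compare the old and new contributions of $C$.

- If $|C|\ge256$, there are at most $|C|/128\le\gamma|C|$ images. Each contributes at most one.
- If $2\le|C|<256$, there is one image, of mass $\sum_{i\in C}m_i$. The old contribution is at least $2\gamma$ and at least $\min(1,\sum_{i\in C}m_i)$, so it is at least the new one.
- If $C=\{i\}$, then $i$ points to itself, so $i\notin H$ and $\eta_i<1$. Lemma 3.2 gives $m_i>1/2$, and the contribution is unchanged.

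For the second statement, Lemma 3.2 gives $\eta_i\ge2-2\min(1,\max(1/2,m_i))$. By (H2),

$$|H|>2|L(Z)|-2(k+1/4)-3/2=2\big(|L(Z)|-k-1\big).$$

Every location of $H$ lies in a component of size at least two. By (6), such a component has at most $|C|/2$ images. Hence $|L(Z^+)|\le|L(Z)|-|H|/2<k+1$. ∎

**Step 2. Assigning labels.** Start from the assignment of Theorem 2.5 and apply seven rounds. Each point $v$ then uses a new sampler of its own to choose a location from row $v$ of the final assignment, and takes the label of that location. A location that was present at the preceding step keeps its label. New locations receive distinct unused labels.

**Theorem 3.6.** *Given any fixed sequence $x^t\in\mathcal P_{k+1/4}$ online, this procedure always uses at most $k$ labels. It satisfies*

$$\mathbb E\,\mathrm{cost}_t(\ell_t)\lesssim\langle x^t\rangle_t,\qquad\mathbb E\,\mathrm{sw}(\ell)\lesssim\sum_{t\ge2}\|x^t-x^{t-1}\|.$$

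*Proof.* By (P1), initially $\mathrm{size}_{2^{-7}}(Z)\le\sum_im_i\le k+1/4$. By Lemma 3.5, six rounds give $\mathrm{size}_{1/2}\le k+1/4$, and the seventh leaves at most $k$ locations.

Theorem 2.5 and seven applications of Lemma 3.4 show that the final assignments satisfy $\mathbb E\langle Z^t\rangle_t\lesssim\langle x^t\rangle_t$ and $\mathbb E\|Z^t-Z^{t-1}\|\lesssim\|x^t-x^{t-1}\|$. Using the locations as centers proves the cost bound. A point changes its label only if it changes its location, so Lemma A.3 proves the switching bound. ∎

*Proof of Theorem 1.1.* Run Algorithm 1 and round its output by Theorem 3.6. Apply Theorem 2.3 with $X^t=x^{\ell_t^*}$, and bound its right side by Lemma 2.2.

Membership in $\mathcal P_k^\uparrow$ is expressed by $O(n^2)$ linear constraints, using auxiliary variables for $x$ and $\theta$. The rest of a step consists of sorting, sampling, matrix arithmetic and $O(n^2)$ single-copy list updates. ∎

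## Conclusion

Evolutionary $k$-median and $k$-means admit $O(\log n)$-competitive algorithms that use no extra clusters, under arbitrary changes of the metric. This is optimal for $k=n^{\Omega(1)}$. We leave open whether $O(\log k)$ is achievable for smaller $k$.

## References

[1] H.-C. An, A. Norouzi-Fard, O. Svensson. Dynamic facility location via exponential clocks. SODA 2015.

[2] M. Bădoiu, A. Czumaj, P. Indyk, C. Sohler. Facility location in sublinear time. ICALP 2005.

[3] N. Bansal, N. Buchbinder, J. Naor. A primal-dual randomized algorithm for weighted paging. J. ACM, 2012.

[4] S. Bhattacharya, N. Buchbinder, R. Levin, T. Saranurak. Chasing positive bodies. FOCS 2023.

[5] S. Bhattacharya, M. Costa, N. Garg, S. Lattanzi, N. Parotsidis. Fully dynamic $k$-clustering with fast update time and small recourse. FOCS 2024.

[6] S. Bubeck, M. B. Cohen, J. R. Lee, Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. SODA 2019.

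[7] N. Buchbinder, S. Chen, J. Naor. Competitive analysis via regularization. SODA 2014.

[8] N. Buchbinder, R. Levin, Y. Yang. Competitively consistent clustering. arXiv:2508.10800, 2025.

[9] N. Buchbinder, J. Naor, R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. STOC 2013.

[10] D. Chakrabarti, R. Kumar, A. Tomkins. Evolutionary clustering. KDD 2006.

[11] M. Charikar, S. Guha, É. Tardos, D. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. JCSS, 2002.

[12] D. Christou, S. Skoulakis, V. Cevher. Efficient online clustering with moving costs. NeurIPS 2023.

[13] S. Deng, J. Li, Y. Rabani. Approximation algorithms for clustering with dynamic points. arXiv:2006.14403, 2020.

[14] D. Eisenstat, C. Mathieu, N. Schabanel. Facility location in evolving metrics. ICALP 2014.

[15] A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, N. Young. Competitive paging algorithms. J. Algorithms, 1991.

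[16] D. Fotakis, L. Kavouras, L. Zakynthinou. Online facility location in evolving metrics. Algorithms, 2021.

[17] Y. Wu, D. Gusfield. Improved algorithms for inferring the minimum mosaic of a set of recombinants. CPM 2007.

[18] M. Herbster, M. Warmuth. Tracking the best linear predictor. JMLR, 2001.

[19] S. S. Hotegni, S. Mahabadi, A. Vakilian. Approximation algorithms for fair range clustering. ICML 2023.

[20] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM, 2002.

[21] R. Krishnaswamy, A. Kumar, V. Nagarajan, Y. Sabharwal, B. Saha. The matroid median problem. SODA 2011.

[22] R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.

[23] C. Swamy. Improved approximation algorithms for matroid and knapsack median problems and applications. ACM Trans. Algorithms, 2016.

## A Preliminaries

### A.1 Approximate triangle inequality

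Choose $\varepsilon>0$ with $(1+\varepsilon)^p=3/2$, and put $\alpha=(1+1/\varepsilon)^p$. Separating the cases $a\le\varepsilon b$ and $a>\varepsilon b$ shows that, for $a,b\ge0$,

$$(a+b)^p\le\alpha a^p+\tfrac32b^p.\tag{7}$$

**Lemma A.1.** *Let $A\ge0$ have column sums at most $c$, and let $B\ge0$ have row sums at most $r$. Then $\langle AB\rangle\le\alpha r\langle A\rangle+\frac32c\langle B\rangle$. Moreover, $\|AMB\|\le cr\|M\|$ for every real matrix $M$.*

*Proof.* Expand the products, using (7) for the first bound. ∎

### A.2 Stable operations on vectors

**Lemma A.2.** *Let $a,a'$ be nonnegative vectors.*

*(a) If both are nonzero, then $\|a\|\cdot\big\|a/\|a\|-a'/\|a'\|\big\|\le2\|a-a'\|$.*

*(b) Their trimmings to totals $b,b'$ are at distance at most $2\|a-a'\|+|b-b'|$.*

*Proof.* The left side of (a) is at most $\|a-a'\|+\big|\|a\|-\|a'\|\big|$. For (b), suppose the levels satisfy $\phi\le\phi'$. The positive part of $\min(a,\phi)-\min(a',\phi')$ is at most $(a-a')^+$. The totals of its positive and negative parts differ by $|b-b'|$. ∎

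A *sampler* consists of independent rate-one exponential variables $(E_u)_{u\in V}$. Given a distribution $a$, it returns $\arg\min_uE_u/a_u$. The next lemma is standard; see [9, 20].

**Lemma A.3.** *The output has distribution $a$. The outputs for $a$ and $a'$ differ with probability at most $\|a-a'\|$.*

*Proof.* The first claim is the usual property of competing exponentials. If $a_u,a'_u>0$, both outputs equal $u$ with probability

$$\Big(\sum_v\max\big(a_v/a_u,\ a'_v/a'_u\big)\Big)^{-1}\ge\frac{\min(a_u,a'_u)}{\sum_v\max(a_v,a'_v)}.$$

With $s=\|a-a'\|/2$, the sum over $u$ is at least $(1-s)/(1+s)\ge1-2s$. ∎

## B Omitted Proofs of Section 2

*Proof of Theorem 2.4.* Trim each column of $x$ so as to remove total $1/4$, or the whole column if its sum is smaller. Let $B$ be the remaining matrix, let $D=x-B$, and let $\phi_u$ be the level of column $u$. Write $a_v=\sum_uB_{vu}$.

A point that has lost part of its row borrows rows from the points to which the lost part led. Define

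$$F_{vu}=\frac{D_{vu}}{\max(1/2,\,1-a_v)},\qquad S=\mathrm{diag}\big((2a_v-1)^+\big),\qquad R=\sum_{j\ge0}F^j.$$

The column sums of $F$ are at most $1/2$. So $R=(I-F)^{-1}$ exists and has column sums at most two. The matrix $F+S$ is stochastic, and hence so is $RS$. Put

$$U=RSB,\qquad w=\max(B,U)\quad\text{entrywise}.$$

Each row of $U$ is a convex combination of rows of $B$ whose sums lie in $(1/2,1]$. This proves (Q1), and also shows that $w_{vu}\le\phi_u$.

If $\phi_u>0$, exactly $1/4$ was removed from column $u$. The points that lost something there have $w_{vu}=\phi_u$. Their masses sum to at least $1/4$, since $\theta_v\ge x_{vu}$. This proves (Q2).

For (Q3), use $U=SB+FU$, together with $SB\le x$ and $F\le2x$. Lemma A.1 gives $\langle U\rangle\le(1+2\alpha)\langle x\rangle+\frac34\langle U\rangle$, so $\langle w\rangle\lesssim\langle x\rangle$.

Lemma A.2(b) gives $\|B-B'\|\le3\|x-x'\|$. The row multipliers defining $F$ and $SB$ are bounded Lipschitz functions of $a_v$, and they multiply rows of sum at most one. Hence $\|F-F'\|+\|SB-S'B'\|\lesssim\|x-x'\|$. Finally,

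$$U-U'=R\big((SB-S'B')+(F-F')U'\big),$$

and Lemma A.1 completes the proof. ∎

**Consolidating locations.** The following construction applies to any $w$ satisfying (Q1). Equip $V\times(0,\infty)$ with Lebesgue measure on each half-line. Define

$$A_v=\{(u,s):0<s\le w_{vu}\},\qquad N(\omega)=\{v:\omega\in A_v\}.$$

Draw a uniformly random order of $V$ and an independent uniform $\sigma\in[1/16,1/8]$. The first point of $N(\omega)$ *owns* $\omega$. Let $O_u$ be the set owned by $u$, and put

$$o_u=|O_u|,\qquad J_{vu}=|A_v\cap O_u|,\qquad\chi_u=\sum_vJ_{vu}=\int_{O_u}|N(\omega)|\,d\omega.$$

Call $v$ a *root* if $o_v\ge\sigma$. For a non-root $v$ and $u\ne v$, set $q_{vu}=J_{vu}/(|A_v|-o_v)$. All other entries of $q$ are zero.

A walk that follows $q$ always moves to an earlier point, so it ends at a root. Let $Q_{vr}$ be the probability that the walk from $v$ ends at $r$. We define $Z$ by normalizing the rows of $JQ$, whose sums are $|A_v|\in[1/2,2]$.

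To bound the traffic through a point, let $\bar q_{vu}=\frac83\,\mathbf 1[o_v<1/8]\,J_{vu}$ for $u\ne v$, and $\bar q_{vv}=0$. Then $q\le\bar q$. Define

$$\Lambda_u=\chi_u+2\sum_v\Lambda_v\bar q_{vu},\qquad\text{that is,}\qquad\Lambda^\top=\chi^\top\sum_{j\ge0}(2\bar q)^j.$$

The sum is finite, and $\Lambda$ depends on the order but not on $\sigma$.

**Lemma B.1.** *For every prefix $\pi$ of the order that does not contain $u$,*

$$\mathbb E[\Lambda_u\mid\pi]\le6,\qquad\mathbb E\big[\Lambda_u\mathbf 1[o_u<1/8]\ \big|\ \pi\big]\le3/8.$$

*Proof.* Let $I_s$ be the part of $A_u$ not covered by the sets of the first $s$ points. Condition on these $s$ points, and suppose that $u$ is not among them.

With probability $1/(n-s)$ the next point is $u$. In that case $o_u=|I_s|$ and $\chi_u=\int_{I_s}|N(\omega)|\,d\omega$. On the other hand, each $\omega\in I_s$ is covered by the next point with probability $|N(\omega)|/(n-s)$. So the expected contribution of this position to $\chi_u$ equals the expectation of $|I_s|-|I_{s+1}|$.

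These decrements sum to at most two. Those with $|I_s|<1/8$ sum to at most $1/8$. Hence

$$\mathbb E[\chi_u\mid\pi]\le2,\qquad\mathbb E\big[\chi_u\mathbf 1[o_u<1/8]\ \big|\ \pi\big]\le1/8.\tag{8}$$

We now use downward induction on the length of $\pi$. Condition further on the prefix that ends with $u$. This determines $o_u$, $\chi_u$ and every $J_{vu}$. Each $v\ne u$ with $J_{vu}>0$ comes later. By induction, the conditional expectation of $\Lambda_u$ is at most

$$\chi_u+2\cdot\frac83\cdot\frac38\sum_{v\ne u}J_{vu}\le3\chi_u.$$

Together with (8), this proves both bounds. ∎

*Proof of Theorem 2.5.* Apply the construction to the matrix $w$ of Theorem 2.4.

**(P1).** Every location $r$ is a root, and $Z_{vr}\ge J_{vr}/2$. By (Q2),

$$m_r\ge\frac12\int_{O_r}\sum_{v\in N(\omega)}\theta_v\,d\omega\ge\frac12\cdot\frac1{16}\cdot\frac14=2^{-7}.$$

**(P2).** Let $\psi_v=\sum_rQ_{vr}d(v,r)^p$, which is zero at roots. By (7), $\psi_v\le\sum_u\bar q_{vu}(\alpha\,d(v,u)^p+2\psi_u)$. Unrolling this recursion gives

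$$\sum_v\chi_v\psi_v\le\alpha\sum_{v,u}\Lambda_v\bar q_{vu}d(v,u)^p.$$

Another application of (7) yields

$$\langle Z\rangle\le2\langle JQ\rangle\lesssim\sum_{v\ne u}(1+\Lambda_v)J_{vu}\,d(v,u)^p.$$

For $\omega=(i,s)$, write $d(v,\omega)=d(v,i)$. Then

$$J_{vu}\,d(v,u)^p\le2^{p-1}\int_{A_v\cap O_u}\big(d(v,\omega)^p+d(u,\omega)^p\big)\,d\omega.$$

By Lemma B.1, the terms $(1+\Lambda_v)d(v,\omega)^p$ contribute at most $7\langle w\rangle$ in expectation.

For the other terms, fix $u$ and $\omega\in A_u$. The point $u$ owns $\omega$ with probability $1/|N(\omega)|$. This event is determined by the prefix ending with $u$, and it places all other points of $N(\omega)$ after that prefix. Conditional on it, Lemma B.1 bounds the expectation of $\sum_{v\in N(\omega)\setminus\{u\}}(1+\Lambda_v)$ by $7|N(\omega)|$. So these terms also contribute at most $7\langle w\rangle$. Now apply (Q3).

**(P3).** By (Q3), it suffices to prove $\mathbb E\|Z-Z'\|\lesssim\|w-w'\|$. Replacing rows one at a time preserves (Q1). We may therefore assume that $w$ and $w'$ differ only in row $c$.

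Let $\Gamma=A_c\triangle A'_c$, so that $|\Gamma|=\|w-w'\|$. Let $\Gamma_0$ consist of those $\omega\in\Gamma$ for which $c$ precedes every point of $N(\omega)\setminus\{c\}$. Ownership changes only on $\Gamma_0$. Thus $\epsilon_v=\sum_u|J_{vu}-J'_{vu}|$ satisfies

$$\epsilon_c\le|\Gamma|,\qquad\epsilon_v\le2|A_v\cap\Gamma_0|\quad(v\ne c).$$

Let $\Pi$ be the diagonal indicator matrix of the roots. Since $Q=\Pi+qQ$,

$$Q-Q'=\sum_{j\ge0}q^j\big((\Pi-\Pi')+(q-q')Q'\big).$$

Fix the order. The root status of $v$ differs between the two inputs with probability at most $16|o_v-o'_v|\le16\epsilon_v$ over $\sigma$. If $v$ is a non-root in both, its two denominators are at least $3/8$, so Lemma A.2(a) bounds the change in row $v$ of $q$ by $O(\epsilon_v)$. Hence row $v$ of $(\Pi-\Pi')+(q-q')Q'$ has expected norm $O(\epsilon_v)$.

Column $v$ of $J\sum_jq^j$ sums to at most $\Lambda_v$, whatever the value of $\sigma$. Also $JQ-J'Q'=J(Q-Q')+(J-J')Q'$, and normalizing the rows costs a factor of at most four. Therefore

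$$\mathbb E\|Z-Z'\|\lesssim\mathbb E\sum_v(1+\Lambda_v)\epsilon_v.$$

The term $v=c$ contributes at most $7|\Gamma|$. For $\omega\in\Gamma$, let $n_\omega=|N(\omega)\setminus\{c\}|$. The event $\omega\in\Gamma_0$ has probability $1/(n_\omega+1)$. It is determined by the prefix ending with $c$, and it places these $n_\omega$ points after that prefix. By Lemma B.1, the terms $v\ne c$ contribute at most

$$2\int_\Gamma\frac{7n_\omega}{n_\omega+1}\,d\omega\le14|\Gamma|.\qquad∎$$

## C The Lower Bound and Two Consequences

*Proof of Theorem 1.2.* We use the coupon collector argument for paging (cf. [15]). Fix $k$ of the points. At each step, request one of them uniformly at random. Place it at $2g^{1/p}$ and all other points at $0$. Any cluster containing the requested point and another point costs at least $g$.

Since $n>k$, a labeling has at most $k-1$ singleton clusters. So with probability at least $1/k$, the requested point was not a singleton at the preceding step. The algorithm then pays at least $g$, either for switching or for clustering. Its expected cost is at least $g(T-1)/k$.

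Divide the requests greedily into maximal phases with at most $k-1$ distinct points. The phase lengths are independent, with mean $k\sum_{j<k}1/j$. An offline solution keeps $k-1$ points, including all those of the current phase, as singletons, and puts the rest in one cluster. It has no clustering cost and changes at most two labels per phase. Letting $T\to\infty$ gives a ratio of at least $\frac12\sum_{j<k}1/j$. ∎

**Corollary C.1 (Prediction).** *Suppose that every $M_t$ has diameter at most one, and that each labeling must be announced before its metric is revealed. A learner can guarantee, against every sequence $\ell^*$, expected total clustering cost*

$$O\Big(\sum_t\mathrm{cost}_t(\ell^*_t)+\big(\mathrm{sw}(\ell^*)+n\big)\log n\Big).$$

*Proof.* Run Theorem 1.1 with $g=1$ and announce $\ell_{t-1}$ at step $t$. Using the centers of $\ell_t$ shows that $\mathrm{cost}_t(\ell_{t-1})$ exceeds $\mathrm{cost}_t(\ell_t)$ by at most the number of relabeled points. The first step costs at most $n$. ∎

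In the *Minimum Mosaic* problem [17], we are given $n$ strings of length $T$. We must choose $k$ founder strings and copy every input string from them, position by position, with the fewest changes of founder.

**Corollary C.2 (Offline problems).** *Offline evolutionary clustering and Minimum Mosaic have randomized polynomial-time constant-factor approximations, with $k$ part of the input.*

*Proof.* Minimize $\sum_t\langle x^t\rangle_t+g\sum_{t\ge2}\|x^t-x^{t-1}\|$ over $x^t\in\mathcal P_k$. This is a linear program. Lemma 2.2 and Theorem 3.6 give the first claim.

For Minimum Mosaic, let $d_t(v,u)$ indicate whether strings $v$ and $u$ differ at position $t$, and add the constraints $\langle x^t\rangle_t=0$. The rounded solution has expected clustering cost zero. So almost surely each cluster has a single letter at each position, and these letters define the founders. Changes of founder are exactly changes of label. ∎
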